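# A Short Proof of a Finite-Particle Convergence Rate for Stein Variational Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Shi and Mackey's finite-particle convergence theorem for Stein variational gradient descent (SVGD). We let the particles' own transport maps carry a continuous reference distribution, and one induction controls both its divergence from the target and its distance from the particles. The argument covers deterministic initializations, needs no decay condition on the kernel, and improves the kernel Stein discrepancy rate from $1/\sqrt{\log\log n}$ to $1/\log n$. We also recover the original inequality with its exact constants, after correcting a misprint in its step size condition.

## 1 Introduction

Stein variational gradient descent (SVGD) [12] moves $n$ interacting particles so that their empirical measure approaches a target distribution $P$ on $\mathbb R^d$. Algorithm 1 states the method for an arbitrary initial measure. The choice $\mu_0^n=\frac1n\sum_{i=1}^n\delta_{x_i}$ gives the algorithm used in practice, and a measure $\mu_0^\infty$ with a density gives *continuous SVGD*.

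> **Algorithm 1** Stein Variational Gradient Descent [12]: $\mathrm{SVGD}(\mu_0,r)$
>
> **Input:** target density $p$, kernel $k$, step sizes $\epsilon_s\ge0$, measure $\mu_0$, number of rounds $r$.
>
> **For** $s=0,\dots,r-1$, set $\mu_{s+1}=(I+\epsilon_sh_{\mu_s})_\#\mu_s$, where $\#$ denotes pushforward and
> $$h_\mu(z)\triangleq\int\big(k(x,z)\nabla\log p(x)+\nabla_xk(x,z)\big)\,d\mu(x).$$
> **Output:** $\mu_r$.

Liu [10], Korba et al. [9], and Salim et al. [14] proved that continuous SVGD converges in kernel Stein discrepancy (KSD) [3, 7, 11]. Shi and Mackey [15, Thm. 3 and Cor. 2] obtained the first rate for finitely many particles by running the two versions of SVGD side by side. They combine a pseudo-Lipschitz estimate of Gorham et al. [8], a moment growth lemma, a KSD–Wasserstein bound, and the descent lemma of [14]. Their bound on the gap between the two runs is doubly exponential in the step size sum, which leads to an order $1/\sqrt{\log\log n}$ rate. A doubly exponential comparison is still used for bounded kernels in recent work [1, Lem. 2.2].

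Banerjee et al. [2] reached an order $1/\sqrt n$ rate by tracking the relative entropy of the joint law of the particles, and Liu et al. [13] weakened their conditions on the target. That argument is short in continuous time but considerably more involved in discrete time, where its step sizes vanish as $n$ grows. It also needs a random initialization with a joint density. These results therefore do not contain the theorem of [15], which holds for every initial configuration and for step sizes independent of $n$.

In this work, we run SVGD only once and push $\mu_0^\infty$ through the maps that the particles generate. Since both measures undergo the same map, a step increases their separation by a factor that depends only on its length (Lemma 2). While they remain close, each step is also an approximate gradient step for the Kullback–Leibler (KL) divergence of the reference (Lemma 3). This bounds the total length of the steps, which in turn keeps the measures close. Theorem 1 closes this loop by induction, with no pseudo-Lipschitz estimate, and Corollary 1 reads off the rate. Section 5 recovers the exact constants of [15].

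The closest precedent that we know is due to Das and Nagaraj [4]. They track the KL divergence of a law transported by particle-generated maps, but they modify SVGD to make each step an unbiased stochastic gradient. We leave the algorithm unchanged and bound the error deterministically. Transporting one measure by the flow of another is also a familiar intermediate step in mean-field estimates in the style of Dobrushin [5].

## 2 Notation and Assumptions

Let $k$ be a reproducing kernel on $\mathbb R^d$ with Hilbert space $\mathcal H$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathcal H$ or $\mathcal H^d$. The probability measures with a finite first moment form the set $\mathcal P_1$, and $W_1$ is the 1-Wasserstein distance. For independent $X\sim\mu$ and $Z\sim P$, put
$$m_{\mu,x}\triangleq\mathbb E|X-x|,\qquad m_{\mu,P}\triangleq\mathbb E|X-Z|,\qquad M_{\mu,P}\triangleq\mathbb E|X-Z|^2 .$$
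Our three assumptions are Assumptions 1, 2, and 4 of [15].

**Assumption 1** (Lipschitz, mean-zero score). $P\in\mathcal P_1$ has a density $p$ whose score $s_p\triangleq\nabla\log p$ is $L$-Lipschitz on $\mathbb R^d$, has mean zero under $P$, and vanishes at a point $x^\star$.

**Assumption 2** (Bounded kernel derivatives). Each of $|k|$, $|\nabla_xk|$, $\|\nabla_y\nabla_xk\|_{\rm op}$, and $\|\nabla_x^2k\|_{\rm op}$ is at most $\kappa_1^2$, and $\partial_{y_i}\partial_{y_j}\partial_{x_i}\partial_{x_j}k(x,y)|_{y=x}\le\kappa_2^2$ for all $i,j,x$, where $\kappa_1,\kappa_2>0$.

**Assumption 3** (Talagrand's $T_1$ inequality). For some $\lambda>0$, every $\mu\in\mathcal P_1$ obeys $W_1(\mu,P)\le\sqrt{2\,\mathrm{KL}(\mu\|P)/\lambda}$.

Assumption 1 gives $|s_p(x)|\le L|x-x^\star|$ and $|s_p(x)|\le L\,\mathbb E|x-Z|$. Hence
$$\mathbb E_\mu|s_p|\le L\min(m_{\mu,x^\star},m_{\mu,P}),\qquad \mathbb E_\mu|s_p|^2\le L^2M_{\mu,P}.\tag{1}$$

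As usual, the derivatives in Assumption 2 are understood to exist and be continuous. The map $x\mapsto k_x\triangleq k(x,\cdot)\in\mathcal H$ is then twice continuously differentiable, and inner products of its derivatives are the corresponding mixed derivatives of $k$ [16, Lem. 4.34 and Cor. 4.36]. So, for every unit vector $v$,
$$\|k_x\|\le\kappa_1,\qquad\|\partial_vk_x\|\le\kappa_1,\qquad\|\partial_v\nabla k_x\|\le\sqrt d\,\textstyle\sum_i|v_i|\,\kappa_2\le\kappa_2d.\tag{2}$$

Assumption 3 holds exactly when $\mathbb E_Pe^{u|\cdot|^2}<\infty$ for some $u>0$ [17, Thm. 22.10]. Since $\mathbb E_\mu f\le\mathrm{KL}(\mu\|P)+\log\mathbb E_Pe^f$, any $\mu$ with $\mathrm{KL}(\mu\|P)<\infty$ has a finite second moment.

**Definition 1** (Kernel Stein discrepancy). With $\mathcal T_Pg\triangleq s_p^\top g+\nabla\cdot g$, set
$$\mathrm{KSD}_P(\mu,\nu)\triangleq\sup_{g\in\mathcal H^d,\ \|g\|\le1}\ \mathbb E_\mu[\mathcal T_Pg]-\mathbb E_\nu[\mathcal T_Pg].$$

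We collect the standard facts that we need.

**Lemma 1** (RKHS bounds). *Under Assumptions 1 and 2, the following hold for all $g\in\mathcal H^d$, $\mu,\nu\in\mathcal P_1$, and $x\in\mathbb R^d$.*

(a) $|g(x)|\le\kappa_1\|g\|$ *and* $\|\nabla g(x)\|_F\le\kappa_1\|g\|$.

(b) $\mathbb E_\mu[\mathcal T_Pg]=\langle h_\mu,g\rangle$, $\ \mathrm{KSD}_P(\mu,\nu)=\|h_\mu-h_\nu\|$, *and* $h_P=0$.

(c) $\|h_\mu\|\le\kappa_1(\sqrt d+\mathbb E_\mu|s_p|)$ *and* $\|\nabla h_\mu(x)\|_{\rm op}\le\kappa_1^2(1+\mathbb E_\mu|s_p|)$.

*Proof.* For (a), apply (2) to $g_j(x)=\langle g_j,k_x\rangle$ and $\partial_vg_j(x)=\langle g_j,\partial_vk_x\rangle$. Next, the element
$$\xi_x\triangleq s_p(x)k_x+\nabla k_x\in\mathcal H^d$$
satisfies $\langle\xi_x,g\rangle=\mathcal T_Pg(x)$, $\|\xi_x\|\le\kappa_1(|s_p(x)|+\sqrt d)$, and $h_\mu=\int\xi_x\,d\mu(x)$. This gives the first two claims of (b) and the first of (c). The second claim of (c) follows by differentiating under the integral. Finally, $\langle h_P,g\rangle=\int\nabla\cdot(pg)=0$, because the $C^1$ field $pg$ and its divergence are both integrable. ∎

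## 3 KSD Error under a Shared Transport Map

We measure the separation of two distributions by the transport cost
$$W_\rho(\mu,\nu)\triangleq\inf_{X\sim\mu,\,Y\sim\nu}\mathbb E\rho(X,Y),\qquad\rho(x,y)\triangleq(\kappa_1L+\kappa_2d)|x-y|+\kappa_1|s_p(y)|\min(2,|x-y|),$$
where the infimum is over couplings. The next lemma, proved in Section 6, shows that this cost dominates the KSD and grows at a controlled rate when one map is applied to both measures.

**Lemma 2** (Shared transport). *Suppose Assumptions 1 and 2 hold, and let $\mu,\nu\in\mathcal P_1$ and $w=W_1(\mu,\nu)$. Then*
$$\max\big(\mathrm{KSD}_P(\mu,\nu),\,\kappa_1Lw\big)\le W_\rho(\mu,\nu)\le(\kappa_1L+\kappa_2d)w+\kappa_1L\sqrt{2M_{\nu,P}\,w}.\tag{3}$$
*Moreover, for any $g\in\mathcal H^d$ and $T=I+g$,*
$$W_\rho(T_\#\mu,T_\#\nu)\le e^{2\kappa_1\|g\|}\,W_\rho(\mu,\nu).\tag{4}$$

The decomposition behind (3) comes from Gorham and Mackey [7, Lem. 18] and Shi and Mackey [15, Lem. 4]. The use of (4) is that an SVGD step has $\|g\|=\epsilon\,\mathrm{KSD}_P(\mu,P)$. The separation thus grows only in proportion to the error that we want to bound.

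## 4 A Finite-particle Convergence Rate for SVGD

Our other ingredient is the one-step KL inequality of Liu [10], Korba et al. [9], and Salim et al. [14, Prop. 3.1]. Section 7 proves it in the form that we need.

**Lemma 3** (One-step KL bound). *Suppose Assumptions 1 and 2 hold. Let $\nu\in\mathcal P_1$ have $\mathrm{KL}(\nu\|P)<\infty$, and let $g\in\mathcal H^d$ satisfy $\sup_x\|\nabla g(x)\|_{\rm op}\le1-\alpha^{-2}$ for some $\alpha>1$. Then*
$$\mathrm{KL}((I+g)_\#\nu\,\|\,P)\le\mathrm{KL}(\nu\|P)-\langle h_\nu,g\rangle+\tfrac12\kappa_1^2(L+\alpha^2)\|g\|^2 .$$

Now fix $\alpha>1$, any $\mu_0^n\in\mathcal P_1$, and any $\mu_0^\infty$ with $H_0\triangleq\mathrm{KL}(\mu_0^\infty\|P)<\infty$. Let $w_{0,n}\triangleq W_1(\mu_0^n,\mu_0^\infty)$ and $\mu_r^n\triangleq\mathrm{SVGD}(\mu_0^n,r)$. The largest admissible step size is
$$R_\alpha\triangleq\min\Big(\frac1{\kappa_1^2(L+\alpha^2)},\ \frac{\alpha-1}{\alpha\kappa_1^2Q}\Big),\qquad Q\triangleq1+Lm_{\mu_0^\infty,x^\star}+2L\sqrt{2H_0/\lambda}.\tag{5}$$
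This is the condition that Shi and Mackey import from [14, Thm. 3.2]. Their display prints the second entry as $(\alpha-1)Q$. Appendix A shows that their theorem fails under that reading, so a correction is necessary.

As in [15], we take $\epsilon_0,\dots,\epsilon_{t-1}\le R_\alpha$ and set $\epsilon_t\triangleq R_\alpha$, which does not affect $\mu_0^n,\dots,\mu_t^n$. Define
$$b_r\triangleq\sum_{s=0}^r\epsilon_s,\qquad c(\epsilon)\triangleq\epsilon\big(1-\tfrac12\kappa_1^2(L+\alpha^2)\epsilon\big),\qquad\pi_r\triangleq\frac{c(\epsilon_r)}{\sum_{s=0}^tc(\epsilon_s)},$$
and note that $c(\epsilon_r)\ge\epsilon_r/2$.

**Theorem 1** (KSD error of finite-particle SVGD). *Suppose Assumptions 1–3 hold, and define*
$$\Delta\triangleq(\kappa_1L+\kappa_2d)w_{0,n}+\kappa_1L\sqrt{2M_{\mu_0^\infty,P}\,w_{0,n}},$$
$$\eta\triangleq\Delta\exp\big(1+\kappa_1\sqrt{8H_0b_t}\big),\qquad\theta\triangleq4\kappa_1b_t+2L\sqrt{b_t/\lambda}+2/\kappa_1 .$$
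*Then*
$$\min_{0\le r\le t}\mathrm{KSD}_P(\mu_r^n,P)\le\sum_{r=0}^t\pi_r\,\mathrm{KSD}_P(\mu_r^n,P)\le\Lambda\eta+\sqrt{\frac{2H_0}{b_t}},\tag{6}$$
*where $\Lambda=2$ if $\theta\eta\le1$, and $\Lambda=\big(1+\theta\kappa_1(\sqrt d+Lm_{\mu_0^\infty,x^\star})\big)e^{\kappa_1^2Lb_t}$ otherwise.*

*Proof.* Move the reference with the particles' maps:
$$\nu_0\triangleq\mu_0^\infty,\qquad\nu_{r+1}\triangleq(I+\epsilon_rh_{\mu_r^n})_\#\nu_r .$$
Write $H_r\triangleq\mathrm{KL}(\nu_r\|P)$ and $G_r\triangleq\|h_{\mu_r^n}\|=\mathrm{KSD}_P(\mu_r^n,P)$. Suppose first that $\theta\eta\le1$. We show by induction that, for $0\le r\le t+1$,
$$H_r+\sum_{s<r}c(\epsilon_s)G_s^2\le H_0+\eta\sum_{s<r}\epsilon_sG_s.\tag{7}$$
This is trivial for $r=0$. If it holds for some $r\le t$, then using $c(\epsilon_s)\ge\epsilon_s/2$ and completing the square gives
$$2H_r+\sum_{s<r}\epsilon_s(G_s-\eta)^2\le2H_0+b_t\eta^2.\tag{8}$$

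*The reference is still close.* By (8) and Cauchy–Schwarz, $\sum_{s<r}\epsilon_sG_s\le\sqrt{2H_0b_t}+2b_t\eta$. Lemma 2 and $4\kappa_1b_t\eta\le1$ then give
$$\max\big(\|h_{\mu_r^n}-h_{\nu_r}\|,\ \kappa_1LW_1(\mu_r^n,\nu_r)\big)\le\Delta\exp\Big(2\kappa_1\sum_{s<r}\epsilon_sG_s\Big)\le\eta.\tag{9}$$

*The next step is admissible.* By (1), Assumption 3, (8), and (9),
$$\begin{aligned}1+\mathbb E_{\mu_r^n}|s_p|&\le1+L\big(m_{\nu_0,x^\star}+W_1(\nu_0,P)+W_1(P,\nu_r)+W_1(\nu_r,\mu_r^n)\big)\\&\le Q+L\eta\sqrt{b_t/\lambda}+\eta/\kappa_1\le Q+\tfrac12 .\end{aligned}$$
From (5) we have $\epsilon_r\kappa_1^2Q\le1-\frac1\alpha$ and $\epsilon_r\kappa_1^2\le\min(\frac1\alpha,1-\frac1\alpha)\le\frac2\alpha(1-\frac1\alpha)$. Lemma 1(c) therefore yields $\epsilon_r\|\nabla h_{\mu_r^n}\|_{\rm op}\le1-\alpha^{-2}$ everywhere.

*The step is an approximate descent step.* By (9), $\langle h_{\nu_r},h_{\mu_r^n}\rangle\ge G_r^2-\eta G_r$. Lemma 3 with $g=\epsilon_rh_{\mu_r^n}$ gives
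$$H_{r+1}\le H_r-c(\epsilon_r)G_r^2+\eta\epsilon_rG_r,$$
which completes the induction.

Let $\bar G\triangleq\sum_{r=0}^t\pi_rG_r$. Jensen's inequality, (7) at $r=t+1$, and $H_{t+1}\ge0$ give $\bar G^2\le2H_0/b_t+2\eta\bar G$. Hence $\bar G\le2\eta+\sqrt{2H_0/b_t}$.

If instead $\theta\eta>1$, a crude bound suffices. Lemma 1(c) gives $G_r\le U_r\triangleq\kappa_1(\sqrt d+Lm_{\mu_r^n,x^\star})$. A step moves each point by at most $\epsilon_r\kappa_1U_r$, so $U_{r+1}\le(1+\epsilon_r\kappa_1^2L)U_r$. Since $U_0\le\eta+\kappa_1(\sqrt d+Lm_{\mu_0^\infty,x^\star})$ and $1<\theta\eta$, we get $G_r\le\Lambda\eta$ for every $r\le t$. ∎

The exponent in $\eta$ grows only like $\sqrt{b_t}$, so the step size sum can be of order $\log^2(1/w_{0,n})$. Appendix B carries out the substitution.

**Corollary 1** (A finite-particle convergence rate). *In the setting of Theorem 1, fix a positive $\bar H\ge H_0$ and let $c_0\triangleq\kappa_1L+\kappa_2d+\kappa_1L\sqrt{2M_{\mu_0^\infty,P}}$. There is a $w_\star\in(0,1)$, independent of $\mu_0^n$, $t$, and the step sizes, with the following property. If $\bar w\in(0,w_\star]$ is an upper bound on $w_{0,n}$ and*
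$$b_t\le b^\star\triangleq\frac{\log^2(1/\bar w)}{128\,\kappa_1^2\bar H},$$
*then*
$$\min_{0\le r\le t}\mathrm{KSD}_P(\mu_r^n,P)\le2ec_0\bar w^{1/4}+\sqrt{2H_0/b_t}.\tag{10}$$
*For $b_t=b^\star$, the last term is at most $16\kappa_1\bar H/\log(1/\bar w)$.*

*If the particles are drawn i.i.d. from $\mu_0^\infty$, then with probability at least $1-\zeta$ one may take $\bar w=c'\zeta^{-1}n^{-1/(3\vee d)}$, where $c'$ depends only on $d$ and $\mu_0^\infty$. For fixed $\zeta$, the resulting rate is $O(1/\log n)$.*

The step size sum prescribed in [15, Cor. 2] is of order $\log\log(1/\bar w)$, and for that choice (10) returns the order $1/\sqrt{\log\log(1/\bar w)}$ rate proved there. Reaching $b_t=b^\star$ takes $O(\log^2(1/\bar w))$ rounds.

## 5 Recovering the Constants of Shi and Mackey

Shi and Mackey also assume that, for some $\gamma$,
$$|\nabla_xk(x,y)|\le\gamma/|x-y|\quad\text{whenever }|x-y|\ge1.\tag{11}$$
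Their main theorem is (6) with $\Lambda\eta$ replaced by
$$a_{t-1}\triangleq(\kappa_1L+\kappa_2d)\,w_{0,n}\,e^{\tau}+\kappa_1d^{1/4}L\sqrt{2M_{\mu_0^\infty,P}\,w_{0,n}}\;e^{Cb_{t-1}+\tau/2},$$
where
$$\begin{gathered}\tau=b_{t-1}(A+Be^{Cb_{t-1}}),\qquad A=(c_1+c_2)(1+m_{P,x^\star}),\qquad B=c_1m_{\mu_0^n,P}+c_2m_{\mu_0^\infty,P},\\ C=\kappa_1^2(3L+1),\qquad c_1=\kappa_1^2\max(L,1),\qquad c_2=\kappa_1^2(L+1)+L\max(\gamma,\kappa_1^2).\end{gathered}$$

Since $A\ge C$ and $b_t=b_{t-1}+R_\alpha$, we have
$$a_{t-1}\ge\Delta e^{\kappa_1^2(3L+1)b_{t-1}}\qquad\text{and}\qquad\Lambda\eta\le\Delta e^{\kappa_1^2Lb_{t-1}+O(1+\sqrt{b_{t-1}})}.$$
Thus $\Lambda\eta$ is always at most a constant multiple of $a_{t-1}$, and it is at most $a_{t-1}$ itself once $b_{t-1}$ exceeds a constant. Neither constant depends on $n$, $\mu_0^n$, $t$, or the step sizes.

To match the constants on short runs too, we add a condensed form of the coupling in [8, Lem. 12] and [15, Thm. 1 and Lem. 3]. Theorem 1 and Corollary 1 do not depend on it.

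**Theorem 2** (The bound of Shi and Mackey [15, Thm. 3]). *Under Assumptions 1–3 and (11), inequality (6) holds with $a_{t-1}$ in place of $\Lambda\eta$.*

*Proof.* Let $\mu_r^\infty\triangleq\mathrm{SVGD}(\mu_0^\infty,r)$. Theorem 1 with both initial measures equal to $\mu_0^\infty$ has $\eta=0$ and gives $\sum_r\pi_r\|h_{\mu_r^\infty}\|\le\sqrt{2H_0/b_t}$. It remains to show that $\mathrm{KSD}_P(\mu_r^n,\mu_r^\infty)\le a_{t-1}$ for $r\le t$.

For any $\mu\in\mathcal P_1$, we have $\mathbb E_P|s_p|\le\mathbb E_\mu|s_p|+Lm_{\mu,P}$. So (1) gives
$$|h_\mu(z)|=|h_\mu(z)-h_P(z)|\le\kappa_1^2\big(\mathbb E_\mu|s_p|+\mathbb E_P|s_p|+m_{\mu,P}\big)\le Cm_{\mu,P}\le CM_{\mu,P}^{1/2}.$$
By Minkowski's inequality, a step of size $\epsilon$ multiplies $m_{\mu,P}$ and $M_{\mu,P}^{1/2}$ by at most $e^{C\epsilon}$.

By (11) and $|s_p(x)|\le|s_p(z)|+L|x-z|$, we have $|s_p(x)||\nabla_xk(x,z)|\le\kappa_1^2|s_p(z)|+L\max(\gamma,\kappa_1^2)$. The product rule then shows that $x\mapsto\xi_x(z)$ is Lipschitz with constant $c_2+\kappa_1^2|s_p(z)|$. For a $W_1$-optimal coupling $(X,Y)$ of $(\mu,\nu)=(\mu_r^n,\mu_r^\infty)$, this and Lemma 1(c) give
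$$\begin{aligned}\mathbb E|h_\mu(X)-h_\nu(Y)|&\le\mathbb E|h_\mu(X)-h_\mu(Y)|+\mathbb E|h_\mu(Y)-h_\nu(Y)|\\&\le\big(\kappa_1^2+\kappa_1^2Lm_{\mu,P}+c_2+\kappa_1^2Lm_{\nu,P}\big)W_1(\mu,\nu)\\&\le(A+Be^{Cb_{t-1}})\,W_1(\mu,\nu).\end{aligned}$$
Step $r$ therefore multiplies the $W_1$ distance by at most $1+\epsilon_r(A+Be^{Cb_{t-1}})$, so $W_1(\mu_r^n,\mu_r^\infty)\le w_{0,n}e^\tau$ for $r\le t$. Insert this and $M_{\mu_r^\infty,P}\le M_{\mu_0^\infty,P}e^{2Cb_{t-1}}$ into (3). ∎

## 6 Proof of Lemma 2: Shared transport

Write
$$\xi_x-\xi_y=(s_p(x)-s_p(y))k_x+(\nabla k_x-\nabla k_y)+s_p(y)(k_x-k_y).$$
By (2), $\|\xi_x-\xi_y\|\le\rho(x,y)$. Also $\kappa_1L|x-y|\le\rho(x,y)$. Averaging over a coupling proves the lower bound in (3). For the upper bound, take a $W_1$-optimal coupling and use Cauchy–Schwarz, (1), and $\min(2,u)^2\le2u$.

For (4), let $\ell=\kappa_1\|g\|$. Lemma 1(a) gives $|T(x)-T(y)|\le(1+\ell)|x-y|$ and $|s_p(T(y))|\le|s_p(y)|+L\ell$. Therefore
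$$\rho(T(x),T(y))\le(1+\ell)\big(\rho(x,y)+\ell\kappa_1L|x-y|\big)\le(1+\ell)^2\rho(x,y)\le e^{2\ell}\rho(x,y).$$
Average over a coupling and take the infimum. ∎

## 7 Proof of Lemma 3: One-step KL bound

Since $g$ is a $C^1$ contraction, $T=I+g$ is a diffeomorphism of $\mathbb R^d$ with positive Jacobian determinant. For $Y\sim\nu$ and $J=\nabla g(Y)$, a change of variables gives
$$\mathrm{KL}(T_\#\nu\|P)=\mathrm{KL}(\nu\|P)-\mathbb E\big[\log p(T(Y))-\log p(Y)+\log\det(I+J)\big].$$
The bracket grows at most linearly in $Y$, so it is integrable. Because the score is $L$-Lipschitz,
$$\log p(T(Y))-\log p(Y)\ge s_p(Y)^\top g(Y)-\tfrac L2|g(Y)|^2 .$$
Because $|\operatorname{tr}J^m|\le\|J\|_F^2\|J\|_{\rm op}^{m-2}$ for $m\ge2$,
$$\log\det(I+J)=\sum_{m\ge1}\frac{(-1)^{m+1}}m\operatorname{tr}J^m\ge\operatorname{tr}J-\frac{\|J\|_F^2}{2(1-\|J\|_{\rm op})}\ge\nabla\cdot g(Y)-\frac{\alpha^2}2\|J\|_F^2 .$$
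The linear terms sum to $\mathcal T_Pg(Y)$, whose mean is $\langle h_\nu,g\rangle$. Lemma 1(a) bounds the quadratic terms. ∎

## 8 Conclusions and Limitations

Letting the particles transport the reference distribution reduces finite-particle convergence of SVGD to two one-step inequalities and an induction. The resulting bound covers every initialization, allows step sizes independent of $n$, and gives an order $1/\log(1/w_{0,n})$ rate without kernel decay.

Two limitations remain. On runs whose step size sum is below a fixed constant, Theorem 1 matches the discretization term of [15] only up to a constant factor, and the exact constants need the coupling in Section 5. Our rate is also much slower than the order $1/\sqrt n$ rate known for random initializations and vanishing step sizes [2, 13]. We do not know whether a rate polynomial in $w_{0,n}$ holds for every initialization.

## A The Step Size Condition

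We show that Theorem 2 would be false if the second entry of (5) were $(\alpha-1)Q$, as printed in [15, Lem. 5].

Take $P=\mathcal N(0,1)$, so that $L=\lambda=1$, and take $\alpha=2$. Choose a smooth, compactly supported $f$ with $f(u)=u$ on $[-1,1]$. Put $f_z=f(\cdot-z)$ and $k(x,y)=f_z(x)f_z(y)$. Assumption 2 and (11) hold with constants independent of $z$, and $\kappa_1\ge1$. The printed condition then permits the constant step size $\epsilon=1/(5\kappa_1^2)$ for every $z$.

The space $\mathcal H$ is spanned by the unit vector $f_z$, and
$$h_\mu=\mathbb E_{X\sim\mu}[f_z'(X)-Xf_z(X)]\,f_z .$$
Let $z=\frac43+\frac2\epsilon$, and let both initial measures be uniform on $[z,z+1]$. The first velocity field is $(\frac23-\frac z2)f_z=-f_z/\epsilon$, so the first step sends the whole interval to $z$. Since $h_{\delta_z}=f_z$ vanishes at $z$, all later iterates equal $\delta_z$.

Every iterate thus has KSD at least $1$. Yet $a_{t-1}=0$ and $H_0<\infty$, so the claimed upper bound tends to zero as $t\to\infty$.

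## B Proof of Corollary 1: A finite-particle convergence rate

For $\bar w<1$ and $b_t\le b^\star$, we have $\Delta\le c_0\sqrt{\bar w}$ and $\kappa_1\sqrt{8H_0b_t}\le\frac14\log(1/\bar w)$. Hence $\eta\le ec_0\bar w^{1/4}$, while $\theta=O(1+\log^2(1/\bar w))$. It follows that $\theta\eta\le1$ whenever $\bar w$ is at most some $w_\star$, and (6) gives (10). Substituting $b_t=b^\star$ gives the next claim.

For i.i.d. particles, Theorem 1 of Fournier and Guillin [6], with cost exponent $1$ and moment exponent $7/4$, implies
$$\mathbb E[w_{0,n}]\le C_d\,\big(\mathbb E_{\mu_0^\infty}|\cdot|^2\big)^{1/2}\,n^{-1/(3\vee d)}$$
for a constant $C_d$ depending only on $d$. Markov's inequality finishes the proof. ∎
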